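\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Efficient M-Estimator for Entropic Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic martingale optimal transport is an information projection under marginal and conditional moment restrictions, and its sample analogue is typically infeasible. We construct a penalized dual M-estimator of its value from $N$ observations of each marginal. The estimator needs no tuning, converges at the rate $N^{-1/2}$, and is asymptotically normal and efficient. This holds in every dimension, for any number of dates, and for path-dependent costs that are bounded and measurable or Lipschitz. Compact supports are not required, and Gaussian and lognormal marginals are covered. The main condition is that the reciprocal of a halfspace depth of each marginal within the next has a moment of order $r>1$. This threshold is sharp: for $r\le1$ the minimax risk does not tend to zero, even on a fixed compact set. The proof rests on bounds for all moments of the dual optimizers, which remain uniform as the regularization vanishes.
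\end{abstract}

\section{Introduction}

Martingale optimal transport (\citealp{BHP}) bounds the price of a path-dependent claim when only the laws of the underlying assets at finitely many dates are specified. Let $\mu_1,\dots,\mu_T$, with $T\ge2$, be probability measures on $\R^d$. Put $\Omega=(\R^d)^T$ and $R=\mu_1\otimes\cdots\otimes\mu_T$, and let $\cM$ be the set of laws of martingales $(X_1,\dots,X_T)$ with $X_t\sim\mu_t$. For a cost $c:\Omega\to\R$ and $\gamma>0$, the entropic martingale optimal transport (EMOT) problem is
\begin{align}\label{eq:EMOT}
V=\inf_{P\in\cM}J(P),\qquad J(P)=\int_\Omega c\,dP+\gamma^{-1}H(P|R),
\end{align}
where $H$ is relative entropy. The entropy term permits Sinkhorn-type computation (\citealp{DeMarch}). For $c=0$ and $T=2$, the solution is the martingale Schr\"odinger bridge (\citealp{NW,BBBL}). We assume $\gamma\ge1$, since a smaller $\gamma$ can be absorbed into $c$.

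Without the martingale restriction, the entropic value can be estimated at the parametric rate in every dimension by substituting empirical marginals (\citealp{Genevay,MNW,GSH,RS}). With the restriction, this method fails. Empirical marginals usually have different means, so they admit no martingale coupling. Restoring feasibility is not enough either, because for $d\ge2$ the value is discontinuous in the marginals, with or without the entropy term (\citealp{BJ,CXZ}).

\citet{Tabri} treats entropic transport as an information projection ($I$-projection) under moment restrictions and estimates it by M-estimation of the dual. Section~4.5 of that paper raises the martingale case. It identifies the missing ingredient for statistical guarantees as sharp bounds on the dual optimizers under conditional moment restrictions. Boundedness of these optimizers is known for two compactly supported marginals, the first lying in the interior of the convex hull of the second (\citealp{CMS,KRW,BLS}). That setting excludes the Black--Scholes model. Even within it, we know of no parametric rate or limit distribution for an estimator of~\eqref{eq:EMOT}.

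This paper proves the dual bounds and develops the statistical theory, under two conditions. Write $x_{1:t}=(x_1,\dots,x_t)$ and $|x_{1:t}|=\sum_{s\le t}|x_s|$.

\begin{assumption}\label{A1}
The cost $c$ is Borel, $|c(0)|\le L$, and $|c(x)-c(x')|\le\kappa+L|x-x'|$ for all $x,x'\in\Omega$.
\end{assumption}

\noindent This covers Lipschitz costs (with $\kappa=0$), bounded measurable costs, and their sums. In particular it covers every continuous cost on compact supports. Next, given a Borel function $\rho_t:\R^d\to(0,1]$, define
\begin{align}\label{eq:depth}
D_t(x)=\inf_{|e|=1}\mu_{t+1}\{y:e\cdot(y-x)\ge\rho_t(x)\},\qquad x\in\R^d,\ t<T.
\end{align}
This is the halfspace depth (\citealp{Tukey}) of $x$ in $\mu_{t+1}$, with a margin $\rho_t(x)$.

\begin{assumption}\label{A2}
For constants $r>0$, $K$ and $(M_n)_{n\ge1}$, and some $\rho_1,\dots,\rho_{T-1}$:
\begin{enumerate}[(i)]
\item some $P^0\in\cM$ satisfies $H(P^0|R)+H(R|P^0)\le K$;
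\item for each $n$ and $t$, the functions $|x|$ and $1/\rho_t(x)$ have $L_n(\mu_t)$-norm at most $M_n$;
\item $\int D_t^{-r}\,d\mu_t\le K$ for each $t<T$.
\end{enumerate}
\end{assumption}

\noindent Part (i) is a quantitative form of irreducibility. With $r>1$, Part (iii) says that each marginal has lighter tails than the next. Section~\ref{sec:examples} verifies the assumption, with $r>1$, in the irreducible compact setting and for Gaussian and multi-asset Black--Scholes marginals.

The argument has three components:
\begin{enumerate}[(a)]
\item a recursion that bounds each extreme quantile of a dual optimizer by a less extreme one;
\item a bound on the empirical dual gradient in $L_a$, for an $a$ slightly above one; and
\item a penalty of size $N^{-1/2}$, which keeps the sample dual finite and has no first-order effect on the reported value.
\end{enumerate}

\subsection{Summary of Contributions}

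\noindent 1. For $r>1$, the dual of~\eqref{eq:EMOT} has an optimizer with finite moments of every order, bounded uniformly in $\gamma\ge1$. The same recursion gives finite moments under general conditional moment restrictions.

\smallskip
\noindent 2. For $r>1$, a finite-dimensional concave program estimates $V$ with mean error $O(N^{-1/2})$, uniformly under Assumptions~\ref{A1} and~\ref{A2}. The constant is polynomial in $\gamma$ for Lipschitz costs. The estimator is asymptotically normal and efficient, and its variance can be estimated consistently.

\smallskip
\noindent 3. The exponent $r=1$ is an exact threshold. The minimax risk has order $N^{-1/2}$ for every $r>1$ and stays bounded away from zero for every $r\le1$.

\subsection{Organization of the paper}

Section~\ref{sec:dual} states the dual bounds. Section~\ref{sec:est} defines the estimator and states the two theorems. Section~\ref{sec:disc} discusses related work, examples and limitations. Appendix~\ref{app:proofs} contains the proofs, which use the lemmas in Appendices~\ref{app:B} and~\ref{app:C}. Throughout, $C$ denotes a constant depending only on $d$, $T$ and the constants in the two assumptions, and never on $\gamma$ or $N$. A subscript indicates further dependence. We write $\mu f=\int f\,d\mu$.

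\section{Information Projection Problem and Bounds on the Dual Optimizers}\label{sec:dual}

A dual variable is a list $\theta=(g_1,\dots,g_T,h_1,\dots,h_{T-1})$ of Borel functions $g_t(x_t)\in\R$ and $h_t(x_{1:t})\in\R^d$. We regard it as one vector-valued function on $\Omega$, with pointwise Euclidean norm $|\theta|$. Set
\begin{align}
z_\theta(x)&=\sum_{t\le T}g_t(x_t)+\sum_{t<T}h_t(x_{1:t})\cdot(x_{t+1}-x_t),\nonumber\\
\Phi(\theta)&=\sum_{t\le T}\mu_tg_t-\gamma^{-1}\int_\Omega\bigl(e^{\gamma(z_\theta-c)}-1\bigr)\,dR.\label{eq:dual}
\end{align}
Let $\Theta$ consist of those $\theta$ with $|\theta(x)|\le\sum_tb_t(x_t)$ $R$-a.e.\ for some $b_t\in L_2(\mu_t)$. For $\theta\in\Theta$ and $P\in\cM$ with $P\ll R$, we have $Pz_\theta=\sum_t\mu_tg_t$. Young's inequality then gives weak duality, $\Phi(\theta)\le J(P)$, with equality exactly when $dP/dR=e^{\gamma(z_\theta-c)}$.

The dual has a finite-dimensional invariance. Let $\cN$ be the space of $\theta$ of the form
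\begin{align}\label{eq:null}
g_t=\ell_t,\qquad h_t=\nabla(\ell_1+\dots+\ell_t),
\end{align}
where the $\ell_t$ are affine and $\ell_1+\dots+\ell_T\equiv0$. Summation by parts shows that $z_\theta\equiv0$ on $\cN$.

\begin{proposition}\label{prop:dual}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold with $r>1$.
\begin{enumerate}
\item Problem~\eqref{eq:EMOT} has a unique solution $P_\gamma$. Its $R$-density is $p=e^{\gamma(z_{\theta^*}-c)}$ for some $\theta^*=(g^*,h^*)\in\Theta$, and $V=\Phi(\theta^*)=\sum_t\mu_tg_t^*$. Up to null sets, the set of maximizers of $\Phi$ on $\Theta$ is $\theta^*+\cN$.
\item One can choose $\theta^*$ and functions $B_t(x_t)\ge1+|x_t|$ such that $\|B_t\|_{L_n(\mu_t)}\le C_n$ for all $n$ and
\begin{align}\label{eq:env}
|g_t^*(x_t)|\le B_t(x_t),\qquad |h_t^*(x_{1:t})|\le\max_{s\le t}B_s(x_s)\qquad R\text{-a.e.}
\end{align}
\item If the supports are compact and $\rho_t,D_t$ are $\mu_t$-a.e.\ bounded away from zero, then $\theta^*$ is essentially bounded.
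\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:dual}.
\end{proof}

The recursion behind Part 2 does not depend on the form of the restriction or on the Euclidean structure of the spaces.

\begin{proposition}\label{prop:general}
Let $X\sim\mu$ and $Y\sim\nu$ take values in arbitrary measurable spaces, and let $E[\phi(X,Y)|X]=0$ for some $\R^j$-valued $\phi$. Suppose the joint law has $\mu\otimes\nu$-density
\[
\exp\{f(x)+g(y)+h(x)\cdot\phi(x,y)-c(x,y)\},
\]
where $f,g,h$ are finite and measurable and $|c|+|\phi|\le b_1(x)+b_2(y)$ with $b_1,b_2\ge0$. Suppose also that positive measurable functions $\rho,D$ satisfy $\nu\{e\cdot\phi(x,\cdot)\ge\rho(x)\}\ge D(x)$ for all $x$ and all unit vectors $e$. If $b_1(X)$, $b_2(Y)$ and $1/\rho(X)$ have moments of every order, and $E[D(X)^{-r}]<\infty$ for some $r>1$, then $f(X)$, $g(Y)$ and $h(X)$ have moments of every order.
\end{proposition}
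\begin{proof}
See Appendix~\ref{pf:general}.
\end{proof}

\section{Penalized M-Estimation}\label{sec:est}

The marginals are now unknown. We observe $T$ independent random samples $X_{t,1},\dots,X_{t,N}\sim\mu_t$. Denote their empirical measures, means and covariance matrices by $\hat\mu_t$, $\bar X_t$ and $\hat\Sigma_t$. Put $\hat R=\hat\mu_1\otimes\cdots\otimes\hat\mu_T$ and $\|\theta\|_{N,a}=(\hat R|\theta|^a)^{1/a}$. Let $\hat\Phi$ be~\eqref{eq:dual} with $\hat\mu_t$ and $\hat R$ in place of $\mu_t$ and $R$.

When the sample means differ, $\hat\Phi$ is unbounded along $\cN$. It can also be unbounded in other directions, for example when an observation at date $t$ lies outside the convex hull of those at date $t+1$. We therefore define
\begin{align}\label{eq:thetahat}
\hat\theta=(\hat g,\hat h)=\argmax_\theta\Bigl\{\hat\Phi(\theta)-N^{-1/2}\|\theta\|_{N,2T}^{2T}\Bigr\}.
\end{align}
The unknowns are the finitely many values of $\theta$ on the support of $\hat R$. The objective is strictly concave and tends to $-\infty$ at infinity, so $\hat\theta$ exists and is unique for every sample.

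The population means are equal, so differences of sample means serve as control variates. With $\mathcal V=\{v\in(\R^d)^T:\sum_tv_t=0\}$, define
\begin{align}
\hat v&=\argmin_{v\in\mathcal V}\sum_t\Bigl\{\Var_{\hat\mu_t}(\hat g_t+v_t\cdot x_t)+N^{-1}|v_t|^2\Bigr\},\label{eq:vhat}\\
\hat V&=\hat\Phi(\hat\theta)+\sum_t\hat v_t\cdot\bar X_t,\qquad
\hat\sigma^2=\sum_t\Var_{\hat\mu_t}(\hat g_t+\hat v_t\cdot x_t).\nonumber
\end{align}
The penalty is not included in $\hat V$. The population counterpart of $\hat\sigma^2$ is
\begin{align}\label{eq:sigma}
\sigma^2=\min_{v\in\mathcal V}\sum_t\Var_{\mu_t}(g_t^*+v_t\cdot x_t).
\end{align}
The minimizer $v^*$ is unique by~\eqref{eq:cov} below. Let $\psi_t$ be $g_t^*+v_t^*\cdot x_t$ minus its $\mu_t$-mean.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold with $r>1$.
\begin{enumerate}
\item Sample complexity: for every $N$,
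\[
E|\hat V-V|\le C\,\gamma^{2(d+1)T}e^{T\kappa\gamma}\,N^{-1/2}.
\]
\item Limit distribution: as $N\to\infty$, $\hat\sigma^2\to\sigma^2$ in probability and
\[
\sqrt N(\hat V-V)=\frac1{\sqrt N}\sum_{t=1}^T\sum_{i=1}^N\psi_t(X_{t,i})+o_P(1)\ \Rightarrow\ \mathrm N(0,\sigma^2).
\]
\item Efficiency: $\sigma^2$ is the semiparametric variance bound for $V$ in the model of all marginals that satisfy Assumption~\ref{A2} with some constants and some $r>1$.
\item Optimizers: there are random $\theta_N\in\theta^*+\cN$ with $\|\hat\theta-\theta_N\|_{N,2}=o_P(1)$. With $\hat p=e^{\gamma(z_{\hat\theta}-c)}$, every bounded Borel $f$ satisfies $\hat R[f\hat p]-P_\gamma f=o_P(N^{-1/4})$. Under the conditions of Part 3 of Proposition~\ref{prop:dual}, both this difference and $\|\hat\theta-\theta_N\|_{N,1}$ are $O_P(N^{-1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

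The next result shows that $r>1$ cannot be relaxed. Let $\mathcal P_r$ be the class of marginals that satisfy Assumption~\ref{A2} with given $r$, $K$ and $(M_n)$. Define
\[
\mathcal R_N(r)=\inf_{\tilde V}\sup_{\mathcal P_r}E|\tilde V-V|,
\]
where the infimum is over all estimators based on the $T$ samples.

\begin{theorem}\label{thm:threshold}
Fix $d\ge1$, $T\ge2$, $\gamma\ge1$ and $r>0$, and take $c=0$. Suppose $K$ and all $M_n$ exceed a constant $K_0(d,T,r)$.
\begin{enumerate}
\item If $r>1$, then $\mathcal R_N(r)\asymp N^{-1/2}$.
\item If $r\le1$, then $\mathcal R_N(r)\ge1/(4\gamma)$ for every $N$. This remains true when the marginals are restricted to a fixed compact set.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:threshold}.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Other Approaches}

Earlier treatments of sampled marginals relax the problem. \citet{GO} allow approximate martingales, \citet{ZBG} allow the marginals to vary within a tolerance, and \citet{CXZ} add a Wasserstein penalty on the second marginal of the entropic problem. Error bounds obtained through Wasserstein distances to the empirical marginals deteriorate with $d$, and a fixed relaxation changes the target. Theorem~\ref{thm:main} concerns the exact value~\eqref{eq:EMOT}, and its exponent does not depend on $d$. For continuity of the unregularized problem in higher dimensions, see \citet{MW}. The sampling scheme of \citet{Tabri} differs from ours: there the marginals are known and the draws come from the Gibbs reference measure.

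On the dual side, \citet{NW} obtain potentials for $d=1$, $T=2$ and $c=0$. \citet{CXZ} obtain integrable marginal potentials when the first of two marginals is compactly supported and some martingale coupling has a bounded log-density. Our existence argument follows the classical route of \citet{Csiszar}. What is new in Section~\ref{sec:dual} is the control of all moments. The halfspace inequality~\eqref{eq:half} is a variable-depth version of Lemma~10 of \citet{BLS}, which builds on Lemma~2.11 of \citet{CMS}. When the depth is bounded below, one application of that inequality suffices. Otherwise its output must be fed back into it, and this iteration produces the threshold $r=1$.

Two devices in the statistical proof are borrowed. The empirical gradient is evaluated only at the population optimizer, as in \citet{RS}. The optimal density is bounded by the reciprocal mass of a small cell, as in \citet{Stromme}. Those papers work with bounded potentials, and here the penalty takes the place of that bound.

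\subsection{Scope of Assumption~\ref{A2}}\label{sec:examples}

\textbf{(1) Compact supports.} Suppose the supports are compact and each lies in the interior of the convex hull of the next. Suppose also that each consecutive pair is irreducible, meaning that it has a martingale coupling equivalent to its product measure. By Proposition~4 of \citet{BLS}, each pair then has a martingale coupling with bounded log-density. Their Markov concatenation serves as $P^0$. For a small constant $\rho$, the function $(x,e)\mapsto\mu_{t+1}\{e\cdot(y-x)>\rho\}$ is positive and lower semicontinuous on the product of $\operatorname{supp}\mu_t$ and the unit sphere. Hence $D_t$ is bounded below, and every $r$ is allowed.

\textbf{(2) Gaussian marginals.} Let $\mu_t=\mathrm N(0,\Sigma_t)$ with $0\prec\Sigma_1\prec\dots\prec\Sigma_T$, and let $P^0$ have independent Gaussian increments. With $\rho_t=1$,
\[
-\log D_t(x)\le\tfrac12x^\top\Sigma_{t+1}^{-1}x+O(1+|x|).
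\]
Thus any $r>1$ with $r\Sigma_t\prec\Sigma_{t+1}$ for all $t$ is allowed.

\textbf{(3) Black--Scholes marginals.} Let $P^0$ be the law at times $0<s_1<\dots<s_T$ of a $d$-dimensional geometric Brownian martingale with covariance rate $\Sigma\succ0$. Part (i) reduces to the Gaussian case by taking logarithms. Let $\rho_t(x)=\min\{1,x^1,\dots,x^d\}/4$ on the positive orthant. The halfspace in~\eqref{eq:depth} contains the box whose $i$th side is $[\frac54x^i,\frac32x^i]$ if $e^i\ge0$ and $[\frac12x^i,\frac34x^i]$ otherwise. With $u=\log x$, this gives
\[
-\log D_t(x)\le u^\top\Sigma^{-1}u/(2s_{t+1})+O(1+|u|).
\]
Any $r$ with $1<r<\min_ts_{t+1}/s_t$ is allowed. Closely spaced maturities therefore need the theory for $r$ arbitrarily close to one.

\subsection{Confidence Interval for the EMOT Value}

When $\sigma>0$, Part 2 of Theorem~\ref{thm:main} shows that $\hat V\pm q_{1-\alpha/2}\hat\sigma/\sqrt N$ has asymptotic coverage $1-\alpha$, where $q_{1-\alpha/2}$ is the standard normal quantile. Computing this interval requires no knowledge of $r$, $K$, $M_n$ or $\rho_t$. The coverage statement is for fixed marginals. Theorem~\ref{thm:threshold} concerns uniform accuracy. It shows that compact supports and a continuous cost, which give a uniform parametric rate without the martingale restriction, give no uniform rate with it.

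\subsection{Open Directions}

We have not optimized the power of $\gamma$ in Theorem~\ref{thm:main}, and we do not know whether the rate for $P_\gamma f$ can be improved under Assumption~\ref{A2} alone. Program~\eqref{eq:thetahat} has on the order of $N^{T-1}$ variables, so many dates would call for structure in the cost. Inequality restrictions, as for supermartingales, are not covered.

\appendix
\section{Proofs of Results}\label{app:proofs}

By Assumption~\ref{A2} and Markov's inequality, for each $t<T$ some $x$ has $D_t(x)\ge(3K)^{-1/r}$ and $\rho_t(x)\ge1/(3M_1)$. In every direction, the variance of $\mu_{t+1}$ is at least $D_t(x)\rho_t(x)^2$. The covariance matrices therefore satisfy
\begin{align}\label{eq:cov}
\Sigma_t\succeq C^{-1}I,\qquad t=2,\dots,T.
\end{align}
We write $z_\theta^t(x_{1:t})=\sum_{s\le t}g_s(x_s)+\sum_{s<t}h_s(x_{1:s})\cdot(x_{s+1}-x_s)$.

\subsection{Proposition~\ref{prop:dual}}\label{pf:dual}

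\begin{proof}
\textbf{Step 1: measurable potentials.} Let $R_\gamma$ be the probability measure whose $R$-density is proportional to $\exp\{-\gamma(c(x)+L|x|)\}$, a bounded function. On $\cM$, $H(P|R_\gamma)$ equals $\gamma J(P)$ plus a constant. The set $\cM$ is convex. It is closed in total variation because the marginals are fixed and square integrable.

We use Theorems 2.1 and 2.2 of \citet{Csiszar}. On a convex, variation-closed set where $H(\cdot|R_\gamma)$ is somewhere finite, there is a unique minimizer $P_\gamma$, and $H(P|R_\gamma)\ge H(P|P_\gamma)+H(P_\gamma|R_\gamma)$ throughout the set. Hence
\begin{align}\label{eq:pyth}
H(P^0|P_\gamma)\le\gamma\bigl(J(P^0)-V\bigr)\le C\gamma.
\end{align}
In particular $R\ll P^0\ll P_\gamma\ll R$.

Put $z=c+\gamma^{-1}\log(dP_\gamma/dR)\in L_1(P_\gamma)$. Suppose $s$ is bounded and $P_\gamma[sz_\theta]=0$ for all bounded $\theta$. For small $|\epsilon|$, the measure $(1+\epsilon s)P_\gamma$ lies in $\cM$ and has objective value $V+\epsilon P_\gamma[sz]+O(\epsilon^2)$. So $P_\gamma[sz]=0$. By the Hahn--Banach theorem, $z$ is an $L_1(P_\gamma)$-limit of functions $z_{\theta_n}$, and a subsequence converges $R$-a.e. Lemma~\ref{lem:closed} gives $z=z_\theta$ a.e.\ for some finite Borel $\theta=(g,h)$. Define $p=e^{\gamma(z_\theta-c)}$ everywhere.

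\textbf{Step 2: approximate convexity.} For a history $x=x_{1:t}$, set
\[
p_t(x)=\int p\,d\mu_{t+1}\cdots d\mu_T,\qquad k_t(y|x)=\frac{p_{t+1}(x,y)}{p_t(x)},\qquad F_t=z_\theta^t-\gamma^{-1}\log p_t.
\]
Then $p_T=p$, $F_T=c$, and $p_1=1$ a.e. Let $\Omega_T=\Omega$ and $h_T=0$. For $t<T$, let $\Omega_t$ be the set of histories $x$ such that $0<p_t(x)<\infty$, $D_t(x_t)>0$, $(x,y)\in\Omega_{t+1}$ for $\mu_{t+1}$-a.e.\ $y$, and $k_t(\cdot|x)\mu_{t+1}$ has mean $x_t$. These sets have full $R$-measure. For $x\in\Omega_t$ and $(x,y)\in\Omega_{t+1}$,
\begin{align}\label{eq:kernel}
\gamma^{-1}\log k_t(y|x)=F_t(x)+h_t(x)\cdot(y-x_t)+g_{t+1}(y)-F_{t+1}(x,y).
\end{align}
We claim that
\begin{align}\label{eq:convex}
F_t(x')\ge F_t(x)+h_t(x)\cdot(x'_t-x_t)-\kappa-L|x-x'|\qquad\text{for all }x,x'\in\Omega_t.
\end{align}
For $t=T$ this is Assumption~\ref{A1}. If it holds at date $t+1$, then
\begin{align}\label{eq:hist}
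|F_{t+1}(x,y)-F_{t+1}(x',y)|\le\kappa+L|x-x'|\quad\text{for a.e.\ }y,
\end{align}
because the two histories have the same last coordinate. By~\eqref{eq:kernel},
\[
\gamma^{-1}\log\frac{k_t(y|x)}{k_t(y|x')}\ge F_t(x)-F_t(x')+h_t(x)\cdot(y-x_t)-h_t(x')\cdot(y-x_t')-\kappa-L|x-x'|.
\]
Integrate against $k_t(y|x')\mu_{t+1}(dy)$, which has mean $x'_t$. The left side has a nonpositive integral by Jensen's inequality. This proves~\eqref{eq:convex}.

\textbf{Step 3: normalization.} Fix $t<T$ and let $u_0$ be the constant of Lemma~\ref{lem:rec}. The event $A=\{k_t(x_{t+1}|x_{1:t})<e^{-\gamma\lambda}\}$ has $P_\gamma(A)\le e^{-\gamma\lambda}$. Apply the entropy inequality $P(A)\log(1/P'(A))\le H(P|P')+\log2$ twice, using~\eqref{eq:pyth} and Assumption~\ref{A2}(i). For $\lambda>C$ this gives
\[
P^0(A)\le C/\lambda,\qquad R(A)\le(K+\log2)/\log(\lambda/C).
\]
Choose $\lambda$, independently of $\gamma$, so that $R(A)\le u_0/4$. By Markov's inequality there is a history $x^0\in\Omega_t$ with $|x^0|\le C$ such that
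\begin{align}\label{eq:base}
G_t(y):=-\gamma^{-1}\log k_t(y|x^0)\quad\text{satisfies}\quad\mu_{t+1}(G_t>\lambda)\le u_0.
\end{align}
Adding the element~\eqref{eq:null} to $\theta$ leaves $p$ unchanged. It adds $(\ell_1+\dots+\ell_t)(x_t)$ to $F_t$, and the gradient of this function to $h_t$. These partial sums are arbitrary affine functions for $t<T$. We can therefore arrange $F_t(x^0)=0$ and $h_t(x^0)=0$ for every $t<T$ simultaneously, each date with its own $x^0$. Call the result $\theta^*$; we omit the stars below.

\textbf{Step 4: moments.} Let $b(x)=\kappa+L|x-x^0|$. By~\eqref{eq:convex}, $F_t+b\ge0$ on $\Omega_t$. By~\eqref{eq:kernel} and~\eqref{eq:hist}, for $x\in\Omega_t$ and a.e.\ $y$,
\begin{gather}
g_{t+1}(y)=F_{t+1}(x^0,y)-G_t(y),\label{eq:gG}\\
\bigl|\gamma^{-1}\log k_t(y|x)-F_t(x)-h_t(x)\cdot(y-x_t)+G_t(y)\bigr|\le b(x).\label{eq:sep}
\end{gather}
Apply Lemma~\ref{lem:rec} under $P_\gamma$, with $X=X_{1:t}\in\Omega_t$, $Y=X_{t+1}$, $\phi=y-x_t$, $F=F_t+b$, $G=G_t$ and $W=0$, and with $2b$ as the lower error bound. Let $Q_t$ be the quantile function in that lemma. By~\eqref{eq:base}, $Q_t(u_0)\le C$. Thus $Q_t(u)\le C_\epsilon u^{-\epsilon}$ for every $\epsilon>0$, and on all of $\Omega_t$,
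\begin{align}\label{eq:Fh}
|F_t(x)|+|h_t(x)|\le\frac{C}{\rho_t(x_t)}\Bigl\{Q_t\bigl(D_t(x_t)/2\bigr)+\log\frac2{D_t(x_t)}+|x|\Bigr\}.
\end{align}
By Assumption~\ref{A2}(ii)--(iii) and $2uv\le u^2+v^2$, the right side is at most a sum of functions of single coordinates whose $L_n$-norms are bounded by $C_n$. The same holds for $|F_T|=|c|$.

The bound on $Q_t$ controls all moments of the positive part of $G_t$. Since $\mu_{t+1}e^{-\gamma G_t}=1$, the negative part satisfies $\mu_{t+1}(G_t<-u)\le e^{-u}$. Now~\eqref{eq:gG} and $g_1=F_1$ a.e.\ bound all moments of every $g_t$. This proves Part 2, with the bound on $h_t$ valid throughout $\Omega_t$. In particular $\theta^*\in\Theta$. Part 1 follows from the equality case of weak duality and Lemma~\ref{lem:closed}.

Under the conditions of Part 3, \eqref{eq:Fh} shows that $F_t$ and $h_t$ are bounded. By~\eqref{eq:sep}, $\gamma^{-1}\log k_t(y|x)+G_t(y)$ is then bounded. Since $\int p_t(x)k_t(y|x)\,R(dx)=1$ for a.e.\ $y$, $G_t$ is bounded. So is $g_{t+1}$, by~\eqref{eq:gG}.
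\end{proof}

\subsection{Proposition~\ref{prop:general}}\label{pf:general}

\begin{proof}
Denote the density by $k(y|x)$, and discard a null set of $x$ so that $k(\cdot|x)$ is a probability density. Choose a set $A$ of positive $\mu$-measure on which $|f|+|h|+b_1$ is bounded. The inequality $\int_Ak(y|x)\,\mu(dx)\le1$ gives $g\le C'(1+b_2)$ a.e., for some finite $C'>0$. Since $E[\log k(Y|X)|X]\ge0$ and $E[\phi|X]=0$, it follows that $f\ge-b_3$ a.e., where
\[
b_3(X)=b_1(X)+(C'+1)E[1+b_2(Y)|X]
\]
has moments of every order. Apply Lemma~\ref{lem:rec} with $\gamma=1$, $F=f+b_3$, $G=b_2-g$, $b=b_1+b_3$ and $W=b_1(X)+2b_2(Y)$. It shows that $F(X)$, $h(X)$ and the positive part of $G(Y)$ have all moments. Together with the upper bound on $g$, this is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Put
\[
q=2T,\qquad a=\frac{q-1}{q-2},\qquad\tau=N^{-1/2},\qquad\Gamma=\gamma^{(d+1)T}e^{T\kappa\gamma/2},\qquad\varphi(u)=e^u-1-u.
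\]
The exponent conjugate to $a$ is $q-1$. For every $\theta'\in\theta^*+\cN$ and every dual variable $\delta$,
\begin{align}\label{eq:expand}
\hat\Phi(\theta'+\delta)-\hat\Phi(\theta')=\hat R[\zeta\cdot\delta]-\gamma^{-1}\hat R[p\,\varphi(\gamma z_\delta)].
\end{align}
Here the components of $\zeta$ that multiply $g_t$ and $h_t$ are, respectively,
\[
1-\int p\prod_{s\ne t}d\hat\mu_s\qquad\text{and}\qquad-\int p\,(x_{t+1}-x_t)\prod_{s>t}d\hat\mu_s.
\]
Their population versions vanish because $P_\gamma\in\cM$. Let $Z=\sqrt N\|\zeta\|_{N,a}$. Lemmas~\ref{lem:mixed} and~\ref{lem:sampling} give
\begin{align}\label{eq:Z}
(EZ^a)^{1/a}\le C\Gamma,\qquad E|\hat Rp-1|\le C\Gamma\tau,\qquad\hat Rp-1=o_P(\tau).
\end{align}
Moreover,
\begin{align}\label{eq:oracle}
\hat\Phi(\theta^*)-V=\sum_t(\hat\mu_t-\mu_t)g_t^*-\gamma^{-1}(\hat Rp-1).
\end{align}

\textbf{Part 1.} Abbreviate $\|\cdot\|=\|\cdot\|_{N,q}$. The optimality of $\hat\theta$, \eqref{eq:expand} and H\"older's inequality yield
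\begin{align}\label{eq:basic}
\tau\bigl(\|\hat\theta\|^q-\|\theta^*\|^q\bigr)\le\hat\Phi(\hat\theta)-\hat\Phi(\theta^*)\le\tau Z\bigl(\|\hat\theta\|+\|\theta^*\|\bigr).
\end{align}
By Young's inequality,
\begin{align}\label{eq:tight}
\|\hat\theta\|^q+\sqrt N\,|\hat\Phi(\hat\theta)-\hat\Phi(\theta^*)|\le C\bigl(\|\theta^*\|^q+Z^{q/(q-1)}\bigr).
\end{align}
Since $q/(q-1)\le a\le2$, the right side has expectation at most $C\Gamma^2$. With~\eqref{eq:Z} and~\eqref{eq:oracle}, we obtain $E|\hat\Phi(\hat\theta)-V|\le C\Gamma^2\tau$.

It remains to bound the control variate. Let $\hat\lambda$ be the smallest eigenvalue among $\hat\Sigma_2,\dots,\hat\Sigma_T$. Comparing $\hat v$ with $v=0$ in~\eqref{eq:vhat}, and using $\hat v_1=-\sum_{t\ge2}\hat v_t$, gives
\[
|\hat v|\le C(\hat\lambda+N^{-1})^{-1/2}\|\hat\theta\|.
\]
By~\eqref{eq:cov} and the fourth moment of $\hat\Sigma_t-\Sigma_t$, $\hat\lambda$ exceeds a positive constant outside an event of probability at most $CN^{-2}$. Thus $E(\hat\lambda+N^{-1})^{-2}\le C$. If $\bar x$ is the common mean of the marginals, then $\sum_t\hat v_t\cdot\bar X_t=\sum_t\hat v_t\cdot(\bar X_t-\bar x)$. H\"older's inequality with exponents $(4,4,2)$ bounds the expected absolute value of this sum by $C\Gamma\tau$.

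\textbf{Part 2.} The marginals and $\gamma$ are now fixed. By~\eqref{eq:tight}, $\|\hat\theta\|=O_P(1)$. For $t\ge2$, let $\ell_t$ be the affine least squares fit of $\hat g_t-g_t^*$ under $\hat\mu_t$, and let $\ell_1=-\sum_{t\ge2}\ell_t$. The coefficients of these functions are $O_P(1)$. Define $\theta_N$ as $\theta^*$ plus the element~\eqref{eq:null}, and put
\[
\delta=\hat\theta-\theta_N=(g,h),\qquad\mathcal B=\gamma^{-1}\hat R[p\,\varphi(\gamma z_\delta)].
\]
Then $\|\delta\|=O_P(1)$, and $\|\theta_N\|_{N,n}=O_P(1)$ for every $n$.

We first show that $\delta$ is small. Since $z_\delta=z_{\hat\theta-\theta^*}$, \eqref{eq:expand} and~\eqref{eq:basic} give $\mathcal B=O_P(\tau)$. Hence $\hat R(|z_\delta|>\epsilon)\le\hat R(p<\eta)+o_P(1)$ for all $\epsilon,\eta>0$. Also $E\hat R(p<\eta)=R(p<\eta)\to0$ as $\eta\downarrow0$. Therefore $\hat R(|z_\delta|>\epsilon)=o_P(1)$. H\"older's inequality gives $\|z_\delta\|_{N,3}=O_P(1)$, and so $\|z_\delta\|_{N,2}=o_P(1)$.

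By construction, $g_{t+1}$ is orthogonal to the affine functions under $\hat\mu_{t+1}$. With probability tending to one, $\delta$ can thus be recovered from $z_\delta$ by the backward formulas
\begin{align*}
h_t&=\hat\Sigma_{t+1}^{-1}\int(x_{t+1}-\bar X_{t+1})\,z_\delta^{t+1}\,d\hat\mu_{t+1},&
z_\delta^t&=\int z_\delta^{t+1}\,d\hat\mu_{t+1}-h_t\cdot(\bar X_{t+1}-x_t),\\
g_{t+1}&=z_\delta^{t+1}-z_\delta^t-h_t\cdot(x_{t+1}-x_t),&g_1&=z_\delta^1.
\end{align*}
Let $w(x)=\prod_t(1+|x_t|)$, and let $\hat E_t$ denote conditional expectation given $x_{1:t}$ under $\hat R$. The formulas imply the pointwise bound
\begin{align}\label{eq:recover}
|\delta|\le O_P(1)\;w\sum_{t=1}^T\hat E_t\bigl[w^2|z_\delta|\bigr].
\end{align}
It follows that $\|\delta\|_{N,1}\le O_P(1)\|w\|_{N,4}\|w^2\|_{N,4}\|z_\delta\|_{N,2}=o_P(1)$. Interpolating with $\|\delta\|=O_P(1)$ gives
\begin{align}\label{eq:consistent}
\|\delta\|_{N,q-1}=o_P(1).
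\end{align}

Now compare $\hat\theta$ with $\theta_N$ in~\eqref{eq:thetahat}. By convexity of the penalty,
\[
-\tau q\,\hat R\bigl[|\theta_N|^{q-1}|\delta|\bigr]\le\hat\Phi(\hat\theta)-\hat\Phi(\theta_N)=\hat R[\zeta\cdot\delta]-\mathcal B.
\]
The function $\xi=|\zeta|+\tau q|\theta_N|^{q-1}$ satisfies $\|\xi\|_{N,a}=O_P(\tau)$. So~\eqref{eq:consistent} yields
\begin{align}\label{eq:key}
\max\bigl\{|\hat\Phi(\hat\theta)-\hat\Phi(\theta_N)|,\ \mathcal B\bigr\}\le\hat R[\xi|\delta|]=o_P(\tau).
\end{align}
Put $\tilde v_t=\hat v_t+\nabla\ell_t$. Then $\tilde v\in\mathcal V$, $\tilde v=O_P(1)$, and
\[
\hat V=\hat\Phi(\theta^*)+\sum_t\tilde v_t\cdot(\bar X_t-\bar x)+o_P(\tau).
\]
After the shift $v_t\mapsto v_t+\nabla\ell_t$, the objective in~\eqref{eq:vhat} converges in probability to the one in~\eqref{eq:sigma}, uniformly on bounded sets, by~\eqref{eq:consistent}. The limit is a strictly convex quadratic on $\mathcal V$. Hence $\tilde v\to v^*$ and $\hat\sigma^2\to\sigma^2$ in probability. The expansion follows from~\eqref{eq:Z} and~\eqref{eq:oracle}, and the central limit theorem applies to it.

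\textbf{Part 3.} Let $\mathcal T$ be the space of functions $z_\theta$ with constant $g_t$ and bounded $h_t$. Take a bounded $s$ that annihilates $\mathcal T$ under $P_\gamma$. For small $|\epsilon|$, $P^\epsilon=(1+\epsilon s)P_\gamma$ is a martingale law. Its marginals are $\mu_t^\epsilon=(1+\epsilon s_t)\mu_t$, where $s_t=E_{P_\gamma}[s|X_t]$. They satisfy Assumption~\ref{A2} with $P^0=P^\epsilon$, because $\log p$ is integrable under both $R$ and $P_\gamma$.

For these marginals, the primal objective at $P^\epsilon$ and the dual objective at $\theta^*$ are
\[
\sum_t\mu_t^\epsilon g_t^*+\gamma^{-1}P^\epsilon\log\frac{1+\epsilon s}{\prod_t(1+\epsilon s_t)}
\quad\text{and}\quad
\sum_t\mu_t^\epsilon g_t^*-\gamma^{-1}P_\gamma\Bigl[\prod_t(1+\epsilon s_t)-1\Bigr].
\]
Both equal $V+\epsilon\sum_t\mu_t[g_t^*s_t]+O(\epsilon^2)$, and by weak duality so does the value. For $v\in\mathcal V$, the function $\sum_tv_t\cdot x_t$ lies in $\mathcal T$. The derivative of the value is therefore $\sum_t\mu_t[\psi_ts_t]$, so $(\psi_t)$ is a gradient.

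Suppose centered functions $a_t\in L_2(\mu_t)$ satisfy $\sum_t\mu_t[a_ts_t]=0$ for all such $s$. By the Hahn--Banach theorem, $\sum_ta_t(x_t)$ lies in the $L_1(P_\gamma)$-closure of $\mathcal T$. Both parts of Lemma~\ref{lem:closed} then give $a_t=v_t\cdot(x_t-\bar x)$ for some $v\in\mathcal V$. The first-order condition in~\eqref{eq:sigma} says that $(\psi_t)$ is orthogonal to every such $(a_t)$. Hence $(\psi_t)$ lies in the closure of the linear space of scores $(s_t)$. By the convolution theorem (\citealp{vdV}, Theorem 25.20), the limit law of every estimator that is regular along these submodels has $\mathrm N(0,\sigma^2)$ as a convolution factor. Part 2 shows that $\hat V$ attains this bound.

\textbf{Part 4.} The first claim follows from~\eqref{eq:consistent}. Since $(e^{u/2}-1)^2\le\varphi(u)$, we have $\hat R(\sqrt{\hat p}-\sqrt p)^2\le\gamma\mathcal B$, and so $\hat R|\hat p-p|=O_P(\sqrt{\mathcal B})$. Lemma~\ref{lem:sampling} gives $\hat R[fp]-P_\gamma f=O_P(\tau)$. The second claim now follows from~\eqref{eq:key}.

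In the compact case, $w$, $\theta^*$ and $\log p$ are bounded. Then $\hat R\xi^2=O_P(N^{-1})$ by Lemma~\ref{lem:sampling}. The bounded differences inequality and a union bound over at most $N^T$ points give $\max\xi=o_P(1)$ on the support of $\hat R$.

Let $\chi(u)=\sqrt{1+u^2}-1$. This function is convex, is bounded by a multiple of $\varphi$, and satisfies $\chi(\lambda u)\le\lambda^2\chi(u)$ for $\lambda\ge1$. Jensen's inequality applied to~\eqref{eq:recover} gives $\hat R\chi(|\delta|)\le\Xi\mathcal B$, with $1\le\Xi=O_P(1)$. The convex conjugate of $\chi$ is at most $u^2$ on $[-1,1]$, so $\xi|\delta|\le\epsilon\chi(|\delta|)+\xi^2/\epsilon$ whenever $\xi\le\epsilon$. Take $\epsilon=1/(2\Xi)$ in~\eqref{eq:key}. With probability tending to one,
\[
\mathcal B\le\mathcal B/2+2\Xi\,\hat R\xi^2.
\]
Thus $\mathcal B=O_P(N^{-1})$ and $\chi(\|\delta\|_{N,1})\le\Xi\mathcal B=O_P(N^{-1})$. Both remaining claims follow.
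\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{pf:threshold}

\begin{proof}
We use Le Cam's two-point bound. If two members of the class have values that differ by $\Delta$, and their sample laws are at total variation distance $\upsilon$, then $\mathcal R_N\ge\Delta(1-\upsilon)/2$. First let $d=1$ and $T=2$, and take $\rho_1=1/2$.

\textbf{Part 1.} The upper bound is Theorem~\ref{thm:main}. For the lower bound, let $\mu_2$ be uniform on $\{\pm1\}$ and let $\mu_1=(1-\alpha)\delta_0+\frac\alpha2(\delta_{-1/2}+\delta_{1/2})$. The only martingale coupling has density $1+x_1x_2$, and $D_1=1/2$. The value is a fixed positive multiple of $\alpha$. Comparing $\alpha=1/2$ with $\alpha=1/2+N^{-1/2}/4$ gives $\upsilon\le1/2$ by Pinsker's inequality, and the bound follows.

\textbf{Part 2.} The first pair is the one above with $\alpha=0$, whose value is zero. For the second, let $\epsilon>0$ be small and set
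\[
m=\lceil e^{1/\epsilon}\rceil,\qquad\eta=m^{-4},\qquad\mathcal G=\{\pm(3+j/m):1\le j\le m\}.
\]
Define a martingale pair $(U,Y)$ as follows, with independent fair signs.
\begin{itemize}
\item With probability $1-2\epsilon$, $U=0$ and $Y=\pm1$.
\item With probability $\epsilon$, $U=Y$ is uniform on $\mathcal G$.
\item With probability $\epsilon$, $U=\pm7$ and $Y=U\pm1$.
\end{itemize}
Let $\mu_1$ and $\mu_2$ be the laws of $(1-\eta)U$ and $Y$.

We check Assumption~\ref{A2}. The measure $P^0=(1-\eta)\operatorname{Law}((1-\eta)U,Y)+\eta R$ belongs to $\cM$. Its entropy $H(P^0|R)$ is at most the Shannon entropy of $U$, hence at most $\log3+\epsilon\log(4m)$. Its density is at least $\eta$ everywhere, and at least one on $\{0\}\times\{\pm1\}$. The complement of that set has $R$-measure at most $4\epsilon$, so $H(R|P^0)\le16\epsilon\log m$. Both entropies are bounded uniformly in $\epsilon$. Finally, $D_1(0)=1/2$, and the atoms of $\mu_2$ at $\pm8$ give $D_1\ge\epsilon/4$ on the rest of the support of $\mu_1$. Thus
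\[
\int D_1^{-r}\,d\mu_1\le\int D_1^{-1}\,d\mu_1\le10.
\]

Next we bound the value. Let $u$ be the even convex function with $u(0)=0$ and $u''(x)=2\cdot1[2\le|x|\le5]$. It is $6$-Lipschitz and $Eu(Y)=Eu(U)$. So every $P\in\cM$ satisfies
\[
E_P\bigl[u(X_2)-u(X_1)-u'(X_1)(X_2-X_1)\bigr]=\mu_2u-\mu_1u\le42\eta.
\]
The integrand is nonnegative. If $X_1=(1-\eta)y$ with $y\in\mathcal G$ and $X_2\ne y$, then $|X_2-X_1|\ge1/(2m)$ and the integrand is at least $1/(4m^2)$. This event therefore has probability at most $168m^{-2}\le\epsilon/2$.

Consequently $A=\{((1-\eta)y,y):y\in\mathcal G\}$ has $P(A)\ge\epsilon/2$, whereas $R(A)=\epsilon^2/(2m)$. The variational inequality for relative entropy gives
\[
H(P|R)\ge P(A)\log m-\log\bigl(1+mR(A)\bigr)\ge\tfrac12-\epsilon^2.
\]
Hence $\Delta\ge(1/2-\epsilon^2)/\gamma$, while $\upsilon\le4N\epsilon$. Let $\epsilon\downarrow0$.

\textbf{General $d$ and $T$.} Give the first coordinate the uniform law on $\{\pm4^t\}$ at dates $t\ge3$. Give each other coordinate this law at every date $t$, and make the coordinates independent under each $\mu_t$. Each added scalar step has a unique martingale transition, whose density lies in $[1/2,3/2]$. The depth~\eqref{eq:depth} of a product with margin $1/2$ is at least the product of the coordinate depths. So Assumption~\ref{A2} persists, with larger constants.

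For $c=0$, the value is the sum of the values of all scalar steps. Indeed, the chain rule and superadditivity of relative entropy give this sum as a lower bound, and independent Markov coordinates attain it. The only added term that can vary is the step from date 2 to date 3 in the first coordinate. It is the $\mu_2$-integral of a fixed bounded function. It is constant in Part 1 and changes by $O(\epsilon)$ in Part 2.
\end{proof}

\section{Technical Lemmas for Propositions~\ref{prop:dual} and~\ref{prop:general}}\label{app:B}

\begin{lemma}\label{lem:closed}
Suppose that none of $\mu_2,\dots,\mu_T$ is concentrated on a hyperplane.
\begin{enumerate}
\item If $z_{\theta_n}$ converges $R$-a.e.\ to a finite function $z$, then $z=z_\theta$ a.e.\ for some Borel $\theta$. If the $g$-components of every $\theta_n$ are constant, those of $\theta$ can be taken constant.
\item If $z_\theta=0$ a.e., then $\theta$ agrees a.e.\ with an element of $\cN$.
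\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $T$, the case $T=1$ being trivial. Write points as $(x,y)$ with $y=x_T$. Every set of full $\mu_T$-measure contains $d+1$ affinely independent points. Hence affine functions that converge $\mu_T$-a.e.\ have convergent coefficients.

For Part 1, fix $x^0$ such that $z_{\theta_n}(x^0,\cdot)$ converges a.e. This function differs from $g_{T,n}$ by an affine function. After adding an element of $\cN$, we may assume that they are equal. Then $g_{T,n}$ converges a.e., and so does
\[
z_{\theta_n}(x,y)-g_{T,n}(y)=z_{\theta_n}^{T-1}(x)+h_{T-1,n}(x)\cdot(y-x_{T-1}).
\]
The right side is affine in $y$. So $h_{T-1,n}$ and $z_{\theta_n}^{T-1}$ converge a.e., and the induction hypothesis applies. If the $g$-components are constant, collect them in $g_{1,n}$ and use the same display with $g_{T,n}=0$.

For Part 2, fixing a suitable $x^0$ shows that $g_T$ is affine a.e. After adding an element of $\cN$, it is zero. Then $h_{T-1}=0$ and $z_\theta^{T-1}=0$ a.e., and induction finishes the proof.
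\end{proof}

\begin{lemma}[Quantile recursion]\label{lem:rec}
Let $(X,Y)$ be random elements with $Y\sim\nu$, and let $k(\cdot|x)$ be the conditional $\nu$-density of $Y$ given $X=x$. Let $\gamma\ge1$, and let $F,b\ge0$, $\rho,D>0$, $G$, $h$ and $\phi$ be finite measurable functions. Define
\[
\Delta(x,y)=\gamma^{-1}\log k(y|x)-F(x)-h(x)\cdot\phi(x,y)+G(y).
\]
Suppose that:
\begin{enumerate}[(i)]
\item for every $x$, $\Delta(x,\cdot)\ge-b(x)$ $\nu$-a.e., and $\Delta(X,Y)\le W$ for a random variable $W\ge0$;
\item $\nu\{e\cdot\phi(x,\cdot)\ge\rho(x)\}\ge D(x)$ for all $x$ and all unit vectors $e$, and $E[D(X)^{-r}]\le K$ with $r>1$;
\item $W$, $b(X)$, $1/\rho(X)$ and $|\phi(X,Y)|$ have moments of every order.
\end{enumerate}
Put $Q(u)=\inf\{\lambda\ge1:\nu(G>\lambda)\le u\}$. Then for every $x$,
\begin{align}\label{eq:half}
F(x)+\rho(x)|h(x)|\le Q\bigl(D(x)/2\bigr)+\log\frac2{D(x)}+b(x).
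\end{align}
Moreover, there is $u_0=u_0(r,K)\in(0,1/2)$ such that $Q(u)\le C_\epsilon u^{-\epsilon}Q(u_0)$ for all $u\in(0,1]$ and $\epsilon>0$. Here $C_\epsilon$ depends only on $\epsilon$, $r$, $K$ and bounds on the moments in (iii).
\end{lemma}

\begin{proof}
Fix $x$. The set $\{y:h(x)\cdot\phi(x,y)\ge\rho(x)|h(x)|\}$ has $\nu$-measure at least $D(x)$. On a subset of measure at least $D(x)/2$ we also have $G\le Q(D(x)/2)$. Integrating $k(\cdot|x)$ over this subset gives
\[
1\ge\tfrac12D\,\exp\bigl\{\gamma\bigl(F+\rho|h|-Q(D/2)-b\bigr)\bigr\},
\]
which proves~\eqref{eq:half}.

Since $F\ge0$, the upper bound in (i) gives
\[
G(Y)\le(F+\rho|h|)(1+|\phi|/\rho)+W+\log_+(1/k),
\]
with all functions evaluated at $(X,Y)$. Inserting~\eqref{eq:half} and using $Q\ge1$, we obtain
\begin{align}\label{eq:feedback}
G(Y)\le W'\,Q\bigl(D(X)/2\bigr),\qquad W'=\Bigl(1+b+\log\frac2D\Bigr)\Bigl(1+\frac{|\phi|}\rho\Bigr)+W+\log_+\frac1k.
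\end{align}
We have $\Pr(k(Y|X)<e^{-\lambda})\le e^{-\lambda}$, and $\log(2/D(X))$ has an exponential tail by (ii). Thus $\|W'\|_{L_n}\le C_n$ for every $n$, with $C_n\ge1$.

Let $\beta=(1+r)/2$. Choose $u_0\in(0,1/2)$ such that $K(2u)^r\le u^\beta/2$ for all $u\le u_0$. For such $u$, Markov's inequality shows that each of the events
\[
\{D(X)/2<u\}\qquad\text{and}\qquad\{W'>2C_nu^{-\beta/n}\}
\]
has probability at most $u^\beta/2$. Because $Y\sim\nu$ and $Q$ is nonincreasing, \eqref{eq:feedback} implies
\[
Q(u^\beta)\le2C_n\,u^{-\beta/n}\,Q(u),\qquad u\le u_0.
\]
Iterate along $u_j=u_0^{\beta^j}$, which decreases to zero because $\beta>1$. This gives
\[
Q(u_j)\le(2C_n)^j(u_1\cdots u_j)^{-1/n}Q(u_0)\le(2C_n)^j\,u_j^{-\beta/((\beta-1)n)}Q(u_0).
\]
Since $\log(1/u_j)$ grows geometrically in $j$, $(2C_n)^j\le C_n'u_j^{-1/n}$. If $u_j\le u<u_{j-1}$, then $Q(u)\le Q(u_j)$ and $u_j\ge u^\beta$. If $u\ge u_0$, then $Q(u)\le Q(u_0)$. Taking $n$ large proves the lemma.
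\end{proof}

\section{Technical Results for Theorem~\ref{thm:main}}\label{app:C}

For a function $u$ on $\Omega$, put $S_s[u]=(\int u^2\,d\mu_s)^{1/2}$. This is a function of the coordinates other than $x_s$. Norms in this appendix are taken under $R$.

\begin{lemma}[Mixed norm of the optimal density]\label{lem:mixed}
Under the conditions of Proposition~\ref{prop:dual}, let $B(x)=\max_tB_t(x_t)$ and $a=(2T-1)/(2T-2)$. Then for each $s$,
\[
\|S_s[Bp]\|_{L_a}\le C\gamma^{(d+1)T}e^{T\kappa\gamma/2}.
\]
\end{lemma}

\begin{proof}
Fix an integer $j\ge0$. For each $t$, partition $\{B_t<2^{j+1}\}$, up to a null set, into cells of diameter at most $2^{-j}/\gamma$ on which $g_t^*$ oscillates by at most $1/\gamma$. At most $C(4^j\gamma)^{d+1}$ cells are needed. Take a product $A=A_1\times\dots\times A_T$ of such cells, and put
\[
u=p\,1_A\,1[2^j\le B<2^{j+1}],\qquad m=Ru,\qquad w_t=\mu_t(A_t).
\]
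We may assume $m>0$. The marginal constraints give $m\le w_t$ for every $t$.

Let $x\in\Omega_t\cap(A_1\times\dots\times A_t)$. Apply~\eqref{eq:kernel}, \eqref{eq:convex} at date $t+1$, and~\eqref{eq:env}. For a.e.\ $y,y'\in A_{t+1}$ they give
\[
|\log k_t(y|x)-\log k_t(y'|x)|\le\gamma\kappa+L+5=:\log\Lambda.
\]
Averaging over $y'$ yields $k_t(y|x)\le\Lambda\pi_t(x)/w_{t+1}$, where $\pi_t(x)=\int_{A_{t+1}}k_t(\cdot|x)\,d\mu_{t+1}\le1$. Hence $u\le U_s$ a.e.\ for each $s$, where
\[
U_1=\Lambda^T\prod_{t>1}\frac{1_{A_t}(x_t)}{w_t},\qquad
U_s=\Lambda^T\,\frac{p_{s-1}\,\pi_{s-1}}{w_s}\prod_{t>s}\frac{1_{A_t}(x_t)}{w_t}\quad(s\ge2).
\]
The function $U_s$ does not depend on $x_s$. It satisfies $RU_s=\Lambda^T$, because $R[p_{s-1}\pi_{s-1}]=w_s$.

From $S_s[u]^2\le U_s\int u\,d\mu_s$ and the Cauchy--Schwarz inequality, $\|S_s[u]\|_{L_1}\le\Lambda^{T/2}m^{1/2}$. From $u\le U_1\le\Lambda^Tm^{1-T}$, we get $\|S_s[u]\|_{L_2}\le\Lambda^{T/2}m^{1-T/2}$. Interpolating, with weight $2/(2T-1)$ on the second bound, gives
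\[
\|S_s[u]\|_{L_a}\le\Lambda^{T/2}m^{1/(4T-2)}.
\]
The map $S_s$ is subadditive and $m\le P_\gamma(B\ge2^j)$. Summing over cells and levels,
\[
\|S_s[Bp]\|_{L_a}\le C\Lambda^{T/2}\sum_{j\ge0}2^{j+1}(4^j\gamma)^{(d+1)T}P_\gamma(B\ge2^j)^{1/(4T-2)}.
\]
Finally, $P_\gamma(B\ge2^j)\le\sum_t\mu_t(B_t\ge2^j)\le C_n2^{-nj}$ for every $n$. The series is therefore at most $C\gamma^{(d+1)T}$.
\end{proof}

\begin{lemma}[Sampling error]\label{lem:sampling}
Let $a\in[1,2]$ and suppose $S_s[u]\in L_a$ for all $s$. For a nonempty $I\subset\{1,\dots,T\}$, put $\zeta_I=\int u\,d(\otimes_{s\in I}\hat\mu_s-\otimes_{s\in I}\mu_s)$. Then
\[
\bigl(E\,\hat R|\zeta_I|^a\bigr)^{1/a}\le N^{-1/2}\sum_{s\in I}\|S_s[u]\|_{L_a}.
\]
If, in addition, $E_R[u|x_s]$ is constant for every $s$, then $E|(\hat R-R)u|=o(N^{-1/2})$.
\end{lemma}

\begin{proof}
Replace $\hat\mu_s$ by $\mu_s$ one coordinate at a time. The term for $s$ is an integral of $\int u\,d(\hat\mu_s-\mu_s)$ against empirical or population measures in other coordinates. These measures are independent of the $s$th sample, and $E\hat\mu_t=\mu_t$. By Jensen's inequality, the $a$th moment of this term is at most
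\[
\int E\Bigl|\int u\,d(\hat\mu_s-\mu_s)\Bigr|^a\,dR\le N^{-a/2}\|S_s[u]\|_{L_a}^a.
\]
Minkowski's inequality proves the first claim.

For the second, consider the linear functional
\[
\mathcal E(u)=(\hat R-R)u-\sum_s(\hat\mu_s-\mu_s)E_R[u|x_s].
\]
The preceding estimate gives $E|\mathcal E(u)|\le2N^{-1/2}\sum_s\|S_s[u]\|_{L_1}$. For bounded $u$, Hoeffding's decomposition gives $E\,\mathcal E(u)^2=O(N^{-2})$. Splitting $u$ at a level $M$ therefore yields
\[
\limsup_{N\to\infty}\sqrt N\,E|\mathcal E(u)|\le2\sum_s\bigl\|S_s[u1_{\{|u|>M\}}]\bigr\|_{L_1}.
\]
The right side tends to zero as $M\to\infty$, by dominated convergence. Under the additional hypothesis, $\mathcal E(u)=(\hat R-R)u$.
\end{proof}

\end{document}
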